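\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{How much does the order of the Schoenberg coefficients matter? Entropy numbers of arbitrary isotropic kernels on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the uniform-norm entropy numbers of the unit ball of the Reproducing Kernel Hilbert Space (RKHS) of an arbitrary continuous isotropic positive definite kernel on $\Sd$, $d\geq2$. No rate of decay or monotonicity of the Schoenberg coefficients is assumed. An explicit expression in the coefficients gives the $n$-th entropy number within a factor of order $\sqrt{\ln\ln n}$ in each direction, up to constant factors in the index. Hence permuting the coefficients inside dyadic blocks changes the entropy numbers by a factor of order at most $\ln\ln n$. We show that this factor does occur, so both estimates are optimal.
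\end{abstract}

\section{Introduction}

Uniform covering numbers of the unit ball of an RKHS enter the error analysis of kernel methods and the small deviations of Gaussian fields (\cite{KL,SF}). For isotropic kernels on the sphere, Jord\~ao and Gonzalez \cite{JG} bounded them when the Schoenberg coefficients decrease at a geometric or polynomial rate. Other compact spaces are treated in \cite{ARG,GJ}. The upper bounds in \cite{JG} rest on tail sums of the coefficients, and the lower bounds on a product of eigenvalues. Shuffling the coefficients between degrees $2^i$ and $2^{i+1}$ destroys monotonicity, but essentially preserves both ingredients. We ask whether it preserves the covering numbers. It does not, and we determine the largest possible change.

We begin with the setting. Let $d\geq2$ and let $\sigma$ be the normalized surface measure on $\Sd$. The space $H^k$ of spherical harmonics of degree $k$ has dimension $\tau_k\asymp(k+1)^{d-1}$ and reproducing kernel $\tau_kP_k(x\cdot y)$, where $P_k(1)=1$. By Schoenberg's theorem \cite{Sch}, the continuous isotropic positive definite kernels are exactly the sums
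\begin{equation}\label{K}
K(x,y)=\sum_{k=0}^\infty a_kP_k(x\cdot y),\qquad a_k\geq0,\qquad\sum_ka_k<\infty .
\end{equation}
We write $\lambda_k=a_k/\tau_k$ for the eigenvalues and $t_m=\sum_{k\geq m}a_k$ for the tails. Let $B_K$ be the unit ball of the RKHS $\HH_K$, and let $I_K:\HH_K\to C(\Sd)$ be the embedding. The covering number $\CC(\epsilon,I_K)$ is the least number of balls of radius $\epsilon$ in $C(\Sd)$ that cover $B_K$. The entropy numbers are
$$e_n(I_K)=\inf\{\epsilon>0:\CC(\epsilon,I_K)\leq2^{n-1}\}.$$

Our first result concerns all kernels (\ref{K}). Sharp orders are known for Sobolev classes and for multipliers with regular decay, see \cite{Ku,WW} and their references. For general kernels there are spectral bounds \cite{Tak} and upper bounds in terms of the modulus of continuity \cite{CHR}. We know of no earlier pair of bounds that agree within an iterated logarithm for every sequence $\{a_k\}$.

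Given $n$, let $M$ be the least power of two with $\tau_M\geq n$, and put
$$
L_k=\ln\Big(e+\frac{k^d}{n}\Big),\qquad S(\epsilon)=\sum_{k<M}\tau_k\ln\Big(1+\frac{\lambda_kL_k}{\epsilon^2}\Big).
$$
Define $\Delta_n$ and $T_n$ by
$$
S(\Delta_n)=n,\qquad T_n^2=\sup_{m\geq M}\,t_m\min\Big\{1,\frac{\ln m}{n}\Big\},
$$
with $\Delta_n=0$ if $S$ vanishes identically.

\begin{thm}\label{main}
There are $c>0$ and integers $C,n_0$, depending only on $d$, such that for every kernel (\ref{K}) and every $n\geq n_0$,
$$
e_{Cn}(I_K)\leq C\big(\sqrt{\ln\ln n}\;\Delta_n+T_n\big),\qquad
e_{\lceil cn\rceil}(I_K)\geq c\Big(\frac{\Delta_n}{\sqrt{\ln\ln n}}+T_n\Big).
$$
\end{thm}

The second result answers our question. Call $K'$ a \emph{dyadic rearrangement} of $K$ if its coefficients are obtained from those of $K$ by a permutation within each block $2^i\leq k<2^{i+1}$.

\begin{thm}\label{order}
Let $d\geq2$.
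\begin{itemize}
\item[(I)] There are integers $C,n_0$, depending only on $d$, such that for every kernel $K$ and every dyadic rearrangement $K'$,
$$e_{Cn}(I_K)\leq C\,(\ln\ln n)\,e_n(I_{K'}),\qquad n\geq n_0.$$
\item[(II)] There are a kernel $K$ and a dyadic rearrangement $K'$ such that, for every integer $A\geq1$,
$$\limsup_{n\to\infty}\frac{e_{An}(I_K)}{(\ln\ln n)\,e_n(I_{K'})}>0.$$
\end{itemize}
\end{thm}

Part (I) is deduced from Theorem \ref{main}. Part (II) therefore shows that neither factor $\sqrt{\ln\ln n}$ in that theorem can be replaced by $o(\sqrt{\ln\ln n})$. It also shows that no expression invariant under dyadic rearrangements can have a better order of accuracy.

Two ideas from the entropy theory of convex hulls are important here. Gao \cite{Gao} found sets for which the contributions of doubly exponential scales add up. Lifshits \cite{Li} proved, using his essential trees, that they do not add up for certain summation and Volterra operators. Our two kernels exhibit these two behaviours with the same coefficients.

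Throughout, $c$ and $C$ are positive constants depending only on $d$, unless stated otherwise. The symbol $\asymp$ denotes two-sided bounds with such constants, and $n$ is sufficiently large.

Section \ref{tools} collects the tools. Theorems \ref{main} and \ref{order} are proved in Subsections \ref{pf1} and \ref{pf2}, upper estimates first. Section \ref{cons} gives cases with no loss, including critical logarithmic decay, and some final comments.

\section{The RKHS and the scales of the embedding}\label{tools}

If $\Pi_k$ is the orthogonal projection onto $H^k$, then $\|f\|_K^2=\sum_k\|\Pi_kf\|_2^2/\lambda_k$ and $\|I_K\|^2=t_0$. Splitting the degrees splits $\HH_K$ orthogonally, and
$$\CC(\epsilon+\delta,I_{K_1+K_2})\leq\CC(\epsilon,I_{K_1})\,\CC(\delta,I_{K_2}).$$
Increasing the coefficients enlarges $B_K$. We identify a function $\rho$ on $[-1,1]$ with the kernel $\rho(x\cdot y)$ and write $\int\rho=\int\rho(x\cdot y)\,d\sigma(y)$. The cap with centre $x$ and geodesic radius $r$ is $B(x,r)$.

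We use the following known facts, where $\alpha=(d-1)/2$.
\begin{enumerate}
\item[s1.] (\cite[Theorem 8.21.13]{Sz}) For a constant $c_d>0$ and $k\sin\theta\geq1$,
$$P_k(\cos\theta)=\frac{c_d}{(k\sin\theta)^{\alpha}}\Big[\cos\Big((k+\alpha)\theta-\frac{\alpha\pi}2\Big)+O\Big(\frac1{k\sin\theta}\Big)\Big].$$
Hence $|P_k(\cos\theta)|\leq C(1+k\sin\theta)^{-\alpha}$. Since $6\alpha>d$, also $\int P_k^6\leq Ck^{-d}$ for $k\geq1$.
\item[s2.] (Bernstein) The $p$-th derivative along a great circle of a polynomial $f$ of degree at most $m$ is bounded by $m^p\|f\|_\infty$. Hence there is a \emph{norming set} $X$ of at most $Cm^d$ points with $\|f\|_\infty\leq2\max_X|f|$ for all such $f$.
\item[s3.] (Large sieve, \cite[Chapter 5]{DX}) If each cap of radius $1/m$ contains at most $b$ points of $X$, then $\sum_{x\in X}f(x)^2\leq Cbm^d\|f\|_2^2$ for $f$ of degree at most $m$.
\item[s4.] (\cite{So}) If $Y\in H^k$ and $r\geq1/k$, then $\int_{B(x,r)}Y^2\,d\sigma\leq Cr\|Y\|_2^2$.
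\end{enumerate}
Next, let $B$ be the unit ball of an $N$-dimensional Hilbert space, $\xi$ its standard Gaussian vector, $\gamma$ the law of $\xi$, and $U$ a symmetric convex body.
\begin{enumerate}
\item[g1.] (\cite{LiB}) For every vector $h$, $e^{-|h|^2/2}\gamma(U)\leq\gamma(U+h)\leq\gamma(U)$. The measure of an intersection of symmetric slabs is at least the product of their measures.
\item[g2.] (Talagrand \cite{Ta}) $\E\operatorname{dist}(\xi,U)^2\leq2\ln(1/\gamma(U))$.
\item[g3.] (Urysohn, \cite{Pi}) $(\operatorname{vol}U/\operatorname{vol}B)^{1/N}\leq CN^{-1/2}\,\E\sup_{f\in U}\langle\xi,f\rangle$.
\item[g4.] (Duality, \cite{AMS}) If $e^n$ translates of $\epsilon U$ cover $B$, then $e^{Cn}$ translates of $C\epsilon B$ cover the polar body $U^\circ$. Conversely, if $e^n$ translates of $\epsilon B$ cover $U^\circ$, then $e^{Cn}$ translates of $C\epsilon U$ cover $B$. Here $C$ is absolute.
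\end{enumerate}

Fix $n$. Let $m_*$ be the least power of two with $m_*^d\geq n$, and put
$$m_j=2^{2^j}m_*,\qquad\beta_j=2^j/10,\qquad j\geq0.$$
\emph{Level} $0$ consists of the degrees $k<m_2$, and level $j\geq1$ of the degrees $m_{j+1}\leq k<m_{j+2}$. Since $k^d/n\geq ck$ for $k\geq M$, we have
\begin{equation}\label{L}
L_k\asymp2^j\ \text{ on level }j,\qquad L_k\asymp\ln k\geq c\ln n\ \text{ for }k\geq M.
\end{equation}
The degrees $k<M$ occupy at most $C\ln\ln n$ levels.

Cut each face of $[-1,1]^{d+1}$ into $m_j^d$ equal cubes and project radially, assigning boundaries consistently. This gives nested partitions $\QQ_j$ of $\Sd$ into at most $Cn2^{d2^j}$ \emph{cells} of diameter at most $C/m_j$. A cap of radius $2/m_j$ meets at most $C$ cells of $\QQ_j$. We write $l(Q)=j$ for $Q\in\QQ_j$.

In the next two lemmas, $K_0,K_1,\ldots$ are kernels (\ref{K}), finitely many of them nonzero, and $K_j$ has degree at most $m_{j+2}$. We put $v_j=K_j(x,x)$ and let $B$ be the unit ball of $\bigoplus_j\HH_{K_j}$. The first lemma is the usual passage from small ball probabilities to entropy \cite{KL}.

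\begin{lem}\label{sud}
The ball $B$ splits into at most $e^{Cn}$ classes such that, for $f,f'$ in one class,
$$\|f_j-f_j'\|_\infty\leq C(2^jv_j/n)^{1/2}\quad\text{for all }j.$$
\end{lem}

\begin{proof}
Let $X_j$ be a norming set for degree $m_{j+2}$, so $\#X_j\leq Cn2^{4d2^j}$. Let $U$ consist of all $f$ with $f_j(x)^2\leq8d\,2^jv_j$ for all $j$ and $x\in X_j$. By g1,
$$\gamma(U)\geq\prod_j\big(1-e^{-4d2^j}\big)^{\#X_j}\geq e^{-Cn}.$$
Again by g1, a maximal disjoint family of sets $U+h$ with $h\in\sqrt nB$ has at most $e^{Cn}$ members. The corresponding sets $2U+h$ cover $\sqrt nB$.
\end{proof}

Under a sieve condition, the errors of different levels do not accumulate. The stopping rule below is an adaptation of Lifshits' essential trees \cite{Li}.

\begin{lem}\label{tree}
Suppose that, for every $j$,
\begin{equation}\label{sieve}
\sum_{x\in X}g(x)^2\leq2^{-j}n\epsilon^2\|g\|_{K_j}^2,\qquad g\in\HH_{K_j},
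\end{equation}
whenever $X$ consists of at most $n$ points in distinct cells of $\QQ_j$. Then $B$ splits into at most $e^{Cn}$ classes such that $\big\|\sum_j|f_j-f_j'|\big\|_\infty\leq C\epsilon$ for $f,f'$ in one class.
\end{lem}

\begin{proof}
We may take $\epsilon=1$. For $f\in B$ and a cell $Q$, put
$$E(Q)=\sum_{j\geq l(Q)}2^j\sup_Qf_j^2,$$
and call $Q$ \emph{heavy} if $E(Q)>2^{l(Q)}$. Every cell containing a heavy cell is heavy.

For any family of at most $n$ disjoint cells, (\ref{sieve}) applied to each $f_j$ gives $\sum E(Q)\leq n$. So there are fewer than $n$ minimal heavy cells, and the sum of $2^{l(Q)}$ over them is at most $n$. Adding their ancestors gives
\begin{equation}\label{heavy}
\sum_{Q\text{ heavy}}2^{l(Q)}\leq2n.
\end{equation}
The number of families of cells satisfying (\ref{heavy}) is at most
$$e^{2dn}\prod_j(1+e^{-d2^j})^{\#\QQ_j}\leq e^{Cn}.$$

Taking a single point in (\ref{sieve}) gives $v_j\leq2^{-j}n$. Split $B$ by Lemma \ref{sud}, so that $\|f_j-f_j'\|_\infty\leq C$ in each class. Split further according to the family of heavy cells. Finally, fix a point $x_Q$ in each cell. For each heavy $Q$ and $j\leq l(Q)$, split according to the value of $f_j(x_Q)$, to accuracy $1/(l(Q)+1)$. This requires at most $(C(l(Q)+1))^{l(Q)+1}\leq e^{C2^{l(Q)}}$ choices for $Q$. By (\ref{heavy}), there are at most $e^{Cn}$ classes in all.

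Let $f,f'$ be in one class and $x\in\Sd$. Let $Q$ be the largest cell containing $x$ that is not heavy, and $l=l(Q)$. By Cauchy--Schwarz,
$$\sum_{j\geq l}|f_j(x)|\leq(2^{1-l}E(Q))^{1/2}\leq\sqrt2,$$
and likewise for $f'$. If $l\geq1$, the parent of $Q$ is heavy. Comparing $x$ with its marked point by s2, we get
$$\sum_{j<l}|f_j(x)-f_j'(x)|\leq1+C\sum_{j<l}\min\{1,m_{j+2}/m_{l-1}\}\leq C.$$
Adding these bounds proves the lemma.
\end{proof}

All our lower bounds use the following moment estimate.

\begin{lem}\label{mom}
Let $\rho_j$, $j\geq0$, be finitely many functions on a probability space, with $|\rho_j|\leq1$ and $\int|\rho_j|^3\leq\delta\,2^{-2^j}$. Then $F=\sum_j\beta_j|\rho_j|$ satisfies $\int F^3e^F\leq C\delta$.
\end{lem}

\begin{proof}
For $p\geq3$,
$$\|F\|_p\leq\delta^{1/p}\sum_j\beta_j2^{-2^j/p}\leq\frac{\delta^{1/p}}5\int_0^\infty2^{-x/p}\,dx\leq\frac{3p}{10}\,\delta^{1/p}.$$
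Thus $\int F^3e^F=\sum_{p\geq3}\int F^p/(p-3)!\leq\delta\sum_pp^3(3e/10)^p$, and the series converges.
\end{proof}

Call $\rho=\sum p_kP_k$ \emph{$j$-admissible} if $0\leq p_k\leq\tau_k/n$, $\sum p_k\leq1$, and only degrees of level at least $j$ occur. Then $|\rho|\leq1$ and
\begin{equation}\label{adm}
\int\rho^2=\sum_k\frac{p_k^2}{\tau_k}\leq\frac1n,\qquad\int|\rho|^3\leq\frac Cn\,2^{-2^j}.
\end{equation}
The second bound is clear for $j=0$. For $j\geq1$, s1 gives $\int\rho^6\leq Cm_{j+1}^{-d}\leq Cn^{-1}2^{-4\cdot2^j}$, and we use
\begin{equation}\label{hol}
\int|\rho|^3\leq\Big(\int\rho^2\Big)^{3/4}\Big(\int\rho^6\Big)^{1/4}.
\end{equation}

\section{Estimates for the covering numbers}

\subsection{Proof of Theorem \ref{main}}\label{pf1}

Let $S_j(\epsilon)$ be the contribution of level $j$ to $S(\epsilon)$, and put
$$\Gamma_n=\sum_j\big(S_j(\Delta_n)/n\big)^{1/2},$$
with $\Gamma_n=1$ if $\Delta_n=0$. By Cauchy--Schwarz, $1\leq\Gamma_n\leq C\sqrt{\ln\ln n}$. The theorem therefore follows from Proposition \ref{up}, with $\epsilon=\Delta_n$ (any $\epsilon$ if $\Delta_n=0$), and Proposition \ref{low}. We assume $K\neq0$.

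\begin{prop}\label{up}
For every $\epsilon>0$,
$$\ln\CC\Big(C\epsilon\sum_j\big(S_j(\epsilon)/n\big)^{1/2}+CT_n,\ I_K\Big)\leq C\big(n+S(\epsilon)\big).$$
\end{prop}

\begin{proof}
It suffices to treat three ranges of degrees separately.

\emph{Degrees $k<M$.} Put $z_k=\lambda_kL_k/\epsilon^2$, and let $\widetilde K$ have eigenvalues $\min\{\lambda_k,\epsilon^2/L_k\}$. On the degrees with $z_k\leq1$, the two norms agree. On the others, the ball of $\widetilde K$ lies inside that of $K$. Comparing volumes there, we cover $B_K$ by at most
$$\prod_{z_k>1}(9z_k)^{\tau_k/2}\leq e^{CS(\epsilon)}$$
translates of $2B_{\widetilde K}$. By (\ref{L}), the part of $\widetilde K$ on level $j$ satisfies
$$2^jv_j\leq C\epsilon^2\sum_{k\text{ on level }j}\tau_k\min\{z_k,1\}\leq C\epsilon^2S_j(\epsilon).$$
Now apply Lemma \ref{sud} and sum the errors over $j$.

\emph{Degrees $M\leq k<e^n$.} Let $K_j$ be the part of this range on level $j$. By (\ref{L}), $v_j\leq C2^{-j}nT_n^2$, and $K_j=0$ unless $2^j\geq c\ln n$. So only boundedly many nonzero $K_j$ have $2^j<2\log_2n$. Lemma \ref{sud} covers their sum at radius $CT_n$.

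Suppose $2^j\geq2\log_2n$, and let $X$ be as in Lemma \ref{tree}. For $x\in X$, all but at most $C$ points $y\in X$ make an angle $\theta$ with $x$ such that $\sin\theta\geq1/m_j$. For these, s1 gives
$$|K_j(x,y)|\leq Cv_j(m_j/m_{j+1})^{1/2}\leq Cv_j/n.$$
The matrix $(K_j(x,y))_{x,y\in X}$ thus has absolute row sums, and hence norm, at most $Cv_j$. This gives (\ref{sieve}) with $CT_n$ in place of $\epsilon$, and Lemma \ref{tree} applies.

\emph{Degrees $k\geq e^n$.} This part of the embedding has norm at most $T_n$.
\end{proof}

The lower bound has two sources. The first is a large mass of small eigenvalues.

\begin{lem}\label{sparse}
Let $\rho$ be $j$-admissible with $\rho(1)=1$, and let $v>0$. If the coefficients of $K$ dominate those of $v\rho$, then
$$\ln\CC\Big(c\sqrt{v\min\{1,2^j/n\}},\ I_K\Big)\geq cn.$$
\end{lem}

\begin{proof}
We may assume $K=\rho$ and $v=1$. Write $\beta=\beta_j$. By (\ref{adm}) and Lemma \ref{mom},
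$$\int(\cosh\beta\rho-1)\leq\frac{\beta^2}{2n}+\frac Cn\leq\frac{C_1\beta^2}n.$$
If $16C_1\beta>n$, replace $j$ by the largest index for which $16C_1\beta\leq n$. Admissibility is preserved, and the new index has $2^j\geq cn$. Put $s=\lfloor n/(16C_1\beta)\rfloor\geq1$.

Take independent uniform points $x_i$ and signs $\eta_i$, and let $f=\sum_{i\leq s}\eta_iK(\cdot,x_i)$. Then $\|f\|_K^2$ has mean $s$ and variance at most $2s^2/n$. Moreover,
$$\E\int\cosh(\beta f)\,d\sigma=\Big(\int\cosh\beta\rho\Big)^s\leq e^{\beta/16}.$$
Use Chebyshev's inequality for the norm, and Markov's inequality for $\int(\cosh\beta f-1)\,d\sigma$ together with $1+4(e^y-1)\leq e^{4y}$. With probability at least $1/2$,
$$0.9s\leq\|f\|_K^2\leq2s,\qquad\int\cosh(\beta f)\,d\sigma\leq e^{\beta/4}.$$
Call such $f$ good. Fix a good $f$, and let $f'$ be an independent copy of the random function. If $\|f-f'\|_\infty\leq0.4$, then
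$$\sum_i\eta_i'f(x_i')=\langle f,f'\rangle_K=\|f\|_K^2-\sum_i\eta_i(f-f')(x_i)\geq s/2.$$
By the exponential Markov inequality, this has probability at most $e^{-s\beta/2}e^{s\beta/4}\leq e^{-cn}$. So the good functions in any ball of radius $0.2$ have total probability at most $e^{-cn}$. It follows that $\CC(0.2/\sqrt{2s},I_K)\geq e^{cn}/2$.
\end{proof}

The second source is volume. The next lemma adds the weights $L_k$ to the determinant bound used in \cite{JG}. The exponential in its proof is a Gaussian counterpart of the Riesz products used for entropy estimates in \cite{Te}.

\begin{lem}\label{vol}
Let $b\geq1$, and let $\Lambda$ be a nonempty set of degrees with $a_k>0$ and $N=\sum_{k\in\Lambda}\tau_k\leq bn$. There is $c_0=c_0(b,d)>0$ such that
$$\ln\CC(\epsilon,I_K)\geq\frac12\sum_{k\in\Lambda}\tau_k\ln\frac{c_0N\lambda_kL_k}{n\epsilon^2},\qquad\epsilon>0.$$
\end{lem}

\begin{proof}
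Let $V=\bigoplus_{k\in\Lambda}H^k$, let $\Pi_V$ be the projection onto $V$, and put $U=\{f\in V:\|f\|_\infty\leq1\}$. Let $\rho_j$ be the sum of $\tau_kP_k/(bn)$ over the $k\in\Lambda$ on level $j$. It is $j$-admissible. Let $G$ be the centred Gaussian element of $V$ with covariance kernel $\Sigma=\sum\beta_j\rho_j$, and put
$$R=e^{G-\Sigma(1)/2},\qquad D=R-1-G.$$
The field $D$ is centred with covariance $e^\Sigma-1-\Sigma$, and $\Pi_V$ has kernel $bn\sum\rho_j$. With $F$ as in Lemma \ref{mom},
$$\E\|\Pi_VD\|_2^2=bn\int\Big(\sum_j\rho_j\Big)(e^\Sigma-1-\Sigma)\leq10bn\int F^3e^F\leq Cb.$$
Since $R>0$ and $\E R=1$, we obtain
$$\E\sup_{f\in U}\int fG\,d\sigma\leq\E\|R-1\|_1+\E\|\Pi_VD\|_2\leq C\sqrt b.$$
Give $V$ the Euclidean norm $|f|^2=\E(\int fG\,d\sigma)^2$. By g3, the volume of $U$ is at most that of a ball of radius $C\sqrt{b/N}$. The ellipsoid $B_K\cap V$ has semiaxes $\asymp(\lambda_kL_k/(bn))^{1/2}$, with multiplicities $\tau_k$. A uniform ball of radius $\epsilon$ meets $V$ inside a translate of $2\epsilon U$. Comparing volumes finishes the proof.
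\end{proof}

\begin{prop}\label{low}
We have $\ln\CC\big(c(\Delta_n/\Gamma_n+T_n),I_K\big)\geq cn$.
\end{prop}

\begin{proof}
It suffices to treat the two terms separately. Let $m\geq M$ lie on level $j$, with $t_m>0$. The kernel $t_m^{-1}\sum_{k\geq m}a_kP_k$ is $j$-admissible, because $\tau_k\geq n$. Lemma \ref{sparse} and (\ref{L}) give the term $T_n$.

Now let $\Delta_n>0$, and put $\delta=\Delta_n/(2\Gamma_n)$ and $y_k=\lambda_kL_k/\delta^2$ for $k<M$.

Suppose first that the degrees with $y_k\leq1$ contribute at least $n/2$ to $S(\Delta_n)$. If $S_j'$ is their contribution on level $j$, then $n/2\leq\Gamma_n\sqrt n\max_j\sqrt{S_j'}$. So for some $j$, the sum over these degrees on level $j$ satisfies
$$Y:=\sum\tau_ky_k\geq4\Gamma_n^2S_j'\geq n.$$
The weights $p_k=\tau_ky_k/Y$ define a $j$-admissible kernel, and $a_k\geq c2^{-j}n\delta^2p_k$. Since $2^j\leq C\ln n$, Lemma \ref{sparse} gives $\ln\CC(c\delta,I_K)\geq cn$.

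Otherwise, $\sum_{y_k>1}\tau_k\ln(2y_k)\geq n/2$. Choose a minimal set $\Lambda$ of such degrees for which this inequality still holds. Since $\tau_k\leq Cn$ for $k<M$, its total dimension is $N\leq Cn$. Lemma \ref{vol} with $\epsilon^2=c_0\delta^2/4$ gives
$$\ln\CC(\epsilon,I_K)\geq\frac12\sum_{k\in\Lambda}\tau_k\ln(2y_k)+\frac N2\ln\frac{2N}n\geq\frac n4-\frac n{4e}.$$
This proves the proposition and Theorem \ref{main}.
\end{proof}

\subsection{Proof of Theorem \ref{order}}\label{pf2}

Within a dyadic block, $\tau_k$ and $L_k$ vary by bounded factors, and $M$ is a power of two. A dyadic rearrangement therefore changes $S(\epsilon)$ and $T_n$ by bounded factors. Proposition \ref{up} for $K$, with $\epsilon=\Delta_n(K')$, and Theorem \ref{main} for $K'$ give
$$e_{Cn}(I_K)\leq C\big(\sqrt{\ln\ln n}\,\Delta_n(K')+T_n(K')\big)\leq C(\ln\ln n)\,e_{\lceil cn\rceil}(I_{K'}).$$
Replacing $n$ by $\lceil n/c\rceil$ proves (I).

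For (II), we first construct a pair of polynomial kernels for a single $n$. In one kernel the degrees come in runs, whose lengths give all levels the same effective dimension on a small cap. In the other the degrees are scattered.

Fix an integer $b\geq1$ and let $n$ be large in terms of $b$ and $d$. The constants $c,C$ will not depend on $b$. Let $j$ range over the integers with
$$(\ln n)^{1/3}\leq2^j\leq(\ln n)^{2/3}.$$
There are $J\asymp\ln\ln n$ of them. Let $j^*$ be the largest, and put
\begin{gather*}
w=\lceil\ln n\rceil^{d+5},\qquad q=w^{2J},\qquad n_1=bn/J,\qquad k_j=m_{j+2}/2,\\
\ell_j=w^{2(j^*-j)},\qquad u_j=\lceil n_1(q/k_j)^{d-1}\rceil,\qquad h_j=u_j\ell_j,\qquad\Theta_j=n_1\ell_jq^{d-1}/n.
\end{gather*}
Then $\ell_j\leq q$, $\Theta_j\geq1$ and $\ln q=O((\ln\ln n)^2)=o(2^j)$. Consequently, both $k_j$ and $h_j$ are $n^{1/d+o(1)}$, and
\begin{equation}\label{par}
h_jk_j^{d-1}\asymp n\Theta_j,\qquad\Theta_j=w^2\Theta_{j+1},\qquad n_1(q/k_j)^d\leq2^{-4\cdot2^j}.
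\end{equation}

Let $\Lambda_j$ be the union of the runs of integers
$$[k_j+8qi,\ k_j+8qi+\ell_j),\qquad0\leq i<u_j.$$
By the last inequality in (\ref{par}), it is an $h_j$-element subset of $[k_j,2k_j)$. Let $\Lambda_j'$ be another $h_j$-element subset of this block, to be chosen below. Define
$$\rho_j=\frac1{h_j}\sum_{k\in\Lambda_j}P_k,\qquad\rho_j'=\frac1{h_j}\sum_{k\in\Lambda_j'}P_k,\qquad K=\sum_j2^{-j}\rho_j,\qquad K'=\sum_j2^{-j}\rho_j'.$$
Then $K'$ is a dyadic rearrangement of $K$, and $K(x,x)\leq1$.

\begin{prop}\label{scat}
The sets $\Lambda_j'$ can be chosen so that $\ln\CC(C/\sqrt n,I_{K'})\leq Cn$.
\end{prop}

\begin{proof}
Choose $\Lambda_j'$ uniformly at random. The mean of $\rho_j'$ is $\bar\rho_j=k_j^{-1}\sum_{k_j\leq k<2k_j}P_k$. Put $r_j=\rho_j'-\bar\rho_j$. Apply s1 and Hoeffding's inequality for sampling without replacement \cite{Ho} on a grid of angles with spacing $n^{-3}$, and use s2 between grid points. This gives a choice with
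\begin{equation}\label{rj}
r_j(\cos\theta)^2\leq C\,\frac{\ln n}{h_j}\,(1+k_j\sin\theta)^{1-d},\qquad0\leq\theta\leq\pi.
\end{equation}

For a finitely supported signed measure $\nu$, write
$$(\rho\nu)(y)=\int\rho(x\cdot y)\,d\nu(x),\qquad\rho[\nu]=\int(\rho\nu)\,d\nu.$$
If $\rho$ is positive definite, then $\rho[\nu]=\|\rho\nu\|_\rho^2$. By g4, it suffices to split the measures of total variation $\|\nu\|\leq1$ into $e^{Cn}$ classes such that
\begin{equation}\label{goal}
\sum_j2^{-j}\rho_j'[\nu-\tilde\nu]\leq C/n
\end{equation}
for $\nu,\tilde\nu$ in one class. Consider the maximal functions
$$\Phi_j(x)=\sup_{r\geq1/k_j}\frac{|\nu|(B(x,r))}{\Theta_jr^{d-1}}.$$
Let $\nu_j^-$, $\nu_j^0$ and $\nu_j^+$ be the restrictions of $\nu$ to the sets
$$\{\Phi_j\leq1/w\},\qquad\{1/w<\Phi_j\leq w\},\qquad\{\Phi_j>w\}.$$
By the triangle inequality, it is enough to obtain (\ref{goal}) for each of these three parts and take a common refinement. Fix an $n^{-2}$-net $\mathcal N$ of $\Sd$ with at most $n^C$ points.

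\emph{The parts $\nu_j^0$.} Since $\Phi_{j+1}\geq w^2\Phi_j$, these measures have disjoint supports. So $\sum_j\|\nu_j^0\|\leq1$. In the Hilbert sum for the kernels $2^{-j}\rho_j'$, the vector $(2^{-j}\rho_j'\nu_j^0)_j$ therefore lies in the polar of $\{f:\max_j\|f_j\|_\infty\leq1\}$. Lemma \ref{sud} and g4 give the required classes.

\emph{The parts $\nu_j^-$.} The eigenvalues of $\bar\rho_j$ are at most $Ck_j^{-d}$. By s3, the kernels $2^{-j}\bar\rho_j$ satisfy (\ref{sieve}) with $\epsilon=C/\sqrt n$. Since $|\nu_j^-|\leq|\nu|$, the vector $(2^{-j}\bar\rho_j\nu_j^-)_j$ lies in the polar of $\{f:\|\sum_j|f_j|\|_\infty\leq1\}$. Lemma \ref{tree} and g4 give $e^{Cn}$ classes in which
$$\sum_j2^{-j}\bar\rho_j[\nu_j^--\tilde\nu_j^-]\leq C/n.$$

It remains to control $r_j$. Every cap of radius $r\geq1/k_j$ has $|\nu_j^-|$-measure at most $\Theta_j(2r)^{d-1}/w$. Sum (\ref{rj}) over dyadic annuli around $y$ and $-y$, and use (\ref{par}). This gives
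$$\int r_j(x\cdot y)^2\,d|\nu_j^-|(x)\leq\frac{C\ln^2n}{wn},\qquad y\in\Sd.$$
We now use Maurey's sampling method (see \cite{Ca}). Let $\nu^*$ be the average of $s=\lceil n/\ln^2n\rceil$ independent random measures, each equal to $\pm\delta_x$ or $0$, chosen according to $|\nu_j^-|$ so that the mean is $\nu_j^-$. Apply Bernstein's inequality for independent variables at the points of a norming set. For some outcome,
$$\|r_j(\nu_j^--\nu^*)\|_\infty\leq C\Big(\frac{\ln^3n}{wns}\Big)^{1/2}+\frac{C\|r_j\|_\infty\ln n}s\leq\frac Cn.$$
Here we used $\|r_j\|_\infty\leq n^{-1/(2d)+o(1)}$. By s2, the bound $C/n$ survives moving the atoms to $\mathcal N$. There are then at most $n^{Cs}\leq e^{Cn/\ln n}$ possible $\nu^*$ for each $j$, and at most $e^{Cn}$ choices in all. Two measures with the same $\nu^*$ satisfy $|r_j[\nu_j^--\tilde\nu_j^-]|\leq C/n$. Since $\sum_j2^{-j}\leq1$, this completes the estimate for these parts.

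\emph{The parts $\nu_j^+$.} By Vitali's lemma, $\{\Phi_j>w\}$ is covered by caps $B(y_i,R_i)$ with
$$R_i\geq1/k_j,\qquad\sum_iR_i^{d-1}\leq\frac C{w\Theta_j}.$$
Enlarging them, we may take $y_i\in\mathcal N$ and $k_jR_i$ a power of two. By (\ref{par}), there are at most $Cn/h_j$ caps. Hence there are at most $e^{Cn/\ln n}$ possible systems of caps.

In polar coordinates $(\theta,\omega)$ about a point, $H^k$ has a basis of functions $(\sin\theta)^pg(\cos\theta)Y(\omega)$. Here $0\leq p\leq k$, $Y$ runs over a basis of the harmonics of degree $p$ on $\mathbb S^{d-1}$, and $g$ is a polynomial determined by $k$ and $p$ (\cite[Chapter 1]{DX}). Thus vanishing to order $p$ at a point imposes at most $Cp^{d-1}$ linear conditions on $H^k$.

Put $p_i=\lceil k_jR_i\ln n\rceil$. Let $Z\subset\HH_{\rho_j'}$ consist of the functions that vanish to order $p_i$ at $y_i$ for every $i$. Then
$$\dim Z^\perp\leq Ch_j\sum_ip_i^{d-1}\leq\frac{Cn\ln^{d-1}n}w\leq\frac{Cn}{\ln^2n}.$$
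A unit vector $f\in Z$ has $\|f\|_\infty\leq1$. Taylor's formula and s2 give
$$|f|\leq\frac{(2k_jR_i)^{p_i}}{p_i!}\leq e^{-p_i}\leq\frac1n\quad\text{on }B(y_i,R_i).$$
So $\rho_j'\nu_j^+$ lies within $1/n$ of the unit ball of $Z^\perp$. That ball has a $1/n$-net of size $(3n)^{\dim Z^\perp}\leq e^{Cn/\ln n}$. Specifying the caps and a net point for every $j$ gives at most $e^{Cn}$ classes, in which $\rho_j'[\nu_j^+-\tilde\nu_j^+]\leq16/n^2$. This proves (\ref{goal}).
\end{proof}

\begin{prop}\label{runs}
We have $\ln\CC(cJ/\sqrt{bn},I_K)\geq cbn$.
\end{prop}

\begin{proof}
Fix $o\in\Sd$, and let $\mu=\phi\,d\sigma$ be the probability measure with $\phi(x)$ proportional to $P_q(x\cdot o)^6$. By s2, $P_q(\cos\theta)\geq1-q^2\theta^2/2$. Together with s1, this gives
$$\phi\geq cq^d\ \text{ on }B(o,1/q),\qquad\phi\leq Cq^d(1+q\sin\theta)^{-3},$$
where $\theta$ is the distance from $o$. Summing s4 over dyadic caps around $\pm o$, we obtain
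\begin{equation}\label{noncon}
\int Y^2\,d\mu\leq Cq^{d-1}\|Y\|_2^2,\qquad Y\in H^k,\quad k\geq q.
\end{equation}
Since $\phi$ has degree $6q$, harmonics belonging to different runs, of the same or different levels, are orthogonal in $L^2(\mu)$. They are also orthogonal to the constants.

\emph{Step 1: each level has effective dimension of order $n_1$.} Define the positive operator $A_j$ on $\HH_{\rho_j}$ by $\langle A_jf,f\rangle=\int f^2\,d\mu$. Then $\tr A_j=1$ and $\tr A_j^2=\iint\rho_j^2\,d\mu\,d\mu$. It is block diagonal with respect to the runs. Cauchy--Schwarz within a run and (\ref{noncon}) give
\begin{equation}\label{opn}
\tr A_j^2\leq\|A_j\|\leq\frac{C\ell_jq^{d-1}}{h_jk_j^{d-1}}\leq\frac C{n_1}.
\end{equation}

For a run $I$, consider the pairs $(x,y)$ with $x\in B(o,1/(2q))$ whose distance $\theta$ lies in $[1/(8q),1/(4q)]$. Keep those for which the cosine in s1, at the first degree of $I$, is at least $1/2$. Since $k_j/q\to\infty$, these pairs have $\mu\times\mu$-measure at least $c$. At the other degrees of $I$ the cosine is at least $1/4$, because $\ell_j\leq q$. On these pairs, therefore,
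$$h_j^{-1}\sum_{k\in I}P_k(x\cdot y)\geq cu_j^{-1}(q/k_j)^\alpha.$$
Squaring and summing over the $u_j$ diagonal blocks gives
$$\tr A_j^2\geq cu_j^{-1}(q/k_j)^{d-1}\geq c/n_1.$$
Let $W_j$ be spanned by the eigenvectors of $A_j$ with eigenvalue at least $\frac12\tr A_j^2$. The other eigenvalues contribute at most half of $\tr A_j^2$. With (\ref{opn}), this yields
\begin{equation}\label{W}
\dim W_j\leq Cn_1,\qquad\tr(A_j|_{W_j})\geq c.
\end{equation}

\emph{Step 2: the levels add up.} Let $G_j$ be independent standard Gaussian vectors in $\HH_{\rho_j}$, and let $\xi_j$ be their projections onto $W_j$. Then $\xi=\sum_j2^{-j/2}\xi_j$ is the standard Gaussian vector of $W=\bigoplus_jW_j\subset\HH_K$, and $\dim W\leq Cbn$. Put
$$\Sigma=\sum_j\beta_j\rho_j,\qquad R=\exp\Big(\sum_j\sqrt{\beta_j}\,G_j-\frac{\Sigma(1)}2\Big),\qquad\zeta=\int K(\cdot,x)R(x)\,d\mu(x).$$
We have $\E R(x)=1$ and $\E R(x)R(y)=e^{\Sigma(x\cdot y)}$. Gaussian integration by parts and (\ref{W}) give
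\begin{equation}\label{corr}
\E\langle\xi,\zeta\rangle_K=\E\int\xi R\,d\mu=10^{-1/2}\sum_j\tr(A_j|_{W_j})\geq c_1J.
\end{equation}

The double integrals below are taken with respect to $\mu\times\mu$. By s1 and (\ref{par}),
$$\iint\rho_j^6\leq C(q/k_j)^d\leq Cn_1^{-1}2^{-4\cdot2^j}.$$
By (\ref{hol}) and (\ref{opn}), Lemma \ref{mom} applies with $\delta=C/n_1$. Orthogonality gives $\iint K=0$ and $\iint\rho_i\rho_j=0$ for $i\neq j$. Since $|K|\leq10F$, we get
\begin{equation}\label{zeta}
\E\|\zeta\|_K^2=\iint Ke^\Sigma\leq\frac1{10}\sum_j\tr A_j^2+10\iint F^3e^F\leq\frac{CJ}{n_1}=\frac{CJ^2}{bn}.
\end{equation}

Let $U=\{g\in W:\|g\|_\infty\leq c_1J/2\}$, and let $g$ be the point of $U$ nearest to $\xi$ in $\HH_K$. Then $\E\langle g,\zeta\rangle_K=\E\int gR\,d\mu\leq c_1J/2$. By (\ref{corr}), (\ref{zeta}) and Cauchy--Schwarz, $\E\|\xi-g\|_K^2\geq cbn$. By g2 and g1, every translate of $U$ has Gaussian measure at most $e^{-cbn}$.

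The ball of radius $\sqrt{2\dim W}$ in $W$ has Gaussian measure at least $1/2$. So at least $e^{cbn}/2$ translates of $U$ are needed to cover it. A uniform ball of radius $c_1J/4$ meets $W$ inside one such translate. Rescaling finishes the proof.
\end{proof}

To complete (II), let $\{b_i\}$ list every positive integer infinitely often. Let $K^{(i)},K'^{(i)}$ be the kernels above for $b=b_i$ and $n=N_i$. Here $N_i$ grows so fast that different $i$ use disjoint dyadic blocks. Put $\omega_1=1$, $\omega_{i+1}=\omega_i/N_i$, and
$$K=\sum_i\omega_iK^{(i)},\qquad K'=\sum_i\omega_iK'^{(i)},\qquad\epsilon_i=(\omega_i/N_i)^{1/2}.$$
The terms of $K'$ after the $i$-th give an embedding of norm at most $2\epsilon_i$. The earlier terms have finite rank and, like $\omega_i$, are fixed before $N_i$ is chosen. We may thus take $N_i$ so large that their covering number at radius $\epsilon_i$ is at most $e^{N_i}$. Propositions \ref{scat} and \ref{runs} now give
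$$e_{CN_i}(I_{K'})\leq C\epsilon_i,\qquad e_{\lceil cb_iN_i\rceil}(I_K)\geq c\,b_i^{-1/2}\epsilon_i\ln\ln N_i.$$
Given $A$, fix an integer $b\geq AC/c$ and use the indices $i$ with $b_i=b$. This proves Theorem \ref{order}. \qed

\section{Exact orders and final comments}\label{cons}

Propositions \ref{up} and \ref{low} lose only the factor $\Gamma_n$, so they match whenever $\Gamma_n$ is bounded. In this section, constants may depend on $K$.

For instance, let $a_k\asymp(k+1)^{-p}$ with $p>1$. Then $\Delta_n^2\asymp n^{-1-(p-1)/d}$ and $T_n=o(\Delta_n)$. For $j\geq1$,
$$S_j(\Delta_n)\leq C2^jm_{j+1}^{1-p}\Delta_n^{-2}\leq Cn\,2^j2^{-(p-1)2^{j+1}}.$$
Hence $\Gamma_n$ is bounded, and we recover the classical order $\ln\CC(\epsilon,I_K)\asymp\epsilon^{-2d/(p+d-1)}$.

There is also no loss when the tails decay slowly, whatever the arrangement of the coefficients.

\begin{cor}
Suppose that $0<t_m\leq Dt_{m^2}$ for some $D$ and all $m\geq2$. Then $e_n(I_K)\asymp T_n$. In particular, if $t_m\asymp(\ln m)^{-p}$ with $p>0$, then
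$$e_n(I_K)\asymp\begin{cases}n^{-p/2},&p\leq1,\\ n^{-1/2}(\ln n)^{(1-p)/2},&p\geq1.\end{cases}$$
\end{cor}

\begin{proof}
The hypothesis gives $T_{2n}\asymp T_n$. It also gives $t_m\geq c(\ln m)^{-C}$, so that $T_n\geq c/n$. The lower bound follows from Theorem \ref{main}.

For the upper bound, put $m=\lceil n^{1/(2d)}\rceil$. The degrees below $m$ span at most $C\sqrt n$ dimensions, so this part is covered by $e^{Cn}$ balls of radius $1/n$. Treat the degrees in $[m,M)$ as a single kernel in Lemma \ref{sud}, with $2^j\asymp\ln n$. The resulting radius is $C(t_m\ln n/n)^{1/2}\leq CT_n$. Proposition \ref{up} covers the degrees $k\geq M$ at radius $CT_n$. The last assertion follows by evaluating $T_n$.
\end{proof}

The case $p=1$ is critical. There the general bound for convex hulls is $n^{-1/2}\ln n$, and Gao \cite{Gao} showed that it cannot be improved for arbitrary sets. Lifshits \cite{Li} removed the logarithm for a Volterra operator, using the monotonicity and convexity of its kernel. On $\Sd$ with $d\geq2$, the corollary removes it using isotropy alone.

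Such slowly decaying kernels exist in every dimension, since any summable non-negative sequence is allowed in (\ref{K}). In particular, the decay $a_k=O(k^{-d})$ discussed in \cite[Section 5]{JG} does not follow from positive definiteness alone.

We have not obtained a formula accurate to a bounded factor for every kernel. By Theorem \ref{order}, such a formula must take account of the positions of the coefficients inside each dyadic block.

\end{document}
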